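# Long-Horizon Mean-Variance Portfolio Selection with Risk Control over Bankruptcy: Turnpike, Frequency of Bankruptcy and Price of Solvency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized mean-variance model limits the probability of bankruptcy at each date through Tchebycheff's inequality. We ask what this control does to the wealth path over a long horizon. We assume independent returns with a constant maximal Sharpe ratio, a zero disaster level, a constant tolerance $a$ small enough to matter, and an interest rate below the growth rate of the unconstrained optimal value. We find the exponential growth rate of the optimal value. We then prove that every policy attaining this rate tracks one explicit wealth process, relative to its mean, over an explicit fraction of the horizon. If returns are also identically distributed and arbitrage-free, every such policy is bankrupt on a positive fraction of the dates with probability tending to one, however small $a$ is. Under Kesten's conditions with index $\alpha>2$, the frequency of bankruptcy during the tracking phase is asymptotic to a constant times $a^{\alpha/2}$ as $a\to0$. If returns are moreover bounded, excluding bankruptcy altogether lowers the best growth rate of expected wealth by an amount of exact order $a^{(\alpha-1)/2}$.

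## 1 Introduction

The multi-period mean-variance problem was solved by Li and Ng [9]. Its optimal wealth may fall below zero before the terminal date. Zhu et al. [14] therefore required the probability of reaching a disaster level to be at most $a$ at each intermediate date, and enforced this requirement by Tchebycheff's inequality. With disaster level zero, their model is

$$
\begin{aligned}
(GMV)\qquad \max\ \ &\mathbb E(x_T)-\omega\,\mathrm{Var}(x_T),\\
\text{s.t.}\ \ &x_{t+1}=sx_t+\mathbf P_t'\mathbf u_t,\qquad t=0,\dots,T-1,\\
&\mathrm{Var}(x_t)\le a\,[\mathbb E(x_t)]^2,\qquad t=1,\dots,T-1 .
\end{aligned}
$$

Here $x_t$ is the wealth, $s$ the riskless return, $\mathbf P_t$ the vector of excess returns, $\mathbf u_t$ the risky holdings and $\omega>0$ the trade-off parameter. Cui, Li and Li [3] treated $(GMV)$ as a control problem of mean-field type, and Wu et al. [13] extended that treatment to liabilities. These works fix the horizon and express the policy through Lagrange multipliers, which must then be computed.

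The constraints of $(GMV)$ look at one date at a time, and only at two moments. This leaves a natural question: does a long-term investor who follows the model stay solvent, and if not, what would it cost to do so?

Two lines of earlier work come close. The first concerns the paths of efficient wealth in continuous time. Bielecki et al. [2] prohibit bankruptcy outright, and Li and Zhou [10] bound the probability of reaching the target. Neither has intermediate variance constraints. The second is the turnpike theory of mean-field linear-quadratic control, developed by Sun and Yong [12] and Bayraktar and Jian [1]. There a running cost draws the optimal state to a stationary regime. In $(GMV)$ there is no running cost, and the state grows exponentially.

We answer the question in three steps, under the assumptions listed in the abstract.

1. We bound the mean-square distance between any feasible policy and an explicit reference policy by the growth that the former has given up. This yields the growth rate of the optimal value and a turnpike theorem for all nearly optimal policies (Section 3).
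2. We show that all these policies go bankrupt recurrently, and we determine how often (Section 4).
3. We determine the order of the growth rate lost by never going bankrupt (Section 5).

To our knowledge these results are new. Several tools are borrowed. The separation of wealth into its mean and its deviation comes from [3]. Measuring lost growth by a supporting linear price is Radner's device from the theory of economic growth [11]. The facts about random recurrences are due to Kesten [8], Goldie [6], Grincevičius [7] and Dufresne [5].

## 2 Mean-Field Formulation and a Reference Policy

The riskless return is a constant $s\ge1$, and $x_0>0$. The vectors $\mathbf P_t$ are independent and have positive definite covariance matrices. A policy is admissible if each $\mathbf u_t$ is a square-integrable function of $\mathbf P_0,\dots,\mathbf P_{t-1}$. Put

$$
\mathbf K_t=\mathbb E^{-1}(\mathbf P_t\mathbf P_t')\,\mathbb E(\mathbf P_t),\qquad Y_t=\mathbf K_t'\mathbf P_t,\qquad A_t=1-Y_t .
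$$

We assume that $B=\mathbb E(Y_t)\in(0,1)$ does not depend on $t$. Then $\lambda=B/(1-B)$ is the squared maximal Sharpe ratio of one period, and

$$
\mathbb E(Y_t^2)=B,\qquad \mathbb E(A_t)=\mathbb E(A_t^2)=1-B,\qquad \mathbb E(A_t\mathbf P_t)=\mathbf 0. \tag{1}
$$

We also assume $0<a<1/\lambda$. This is the case of interest, since for $a\ge1/\lambda$ the unconstrained policy of [9] already satisfies the constraints.

From now on $x_t$ and $\mathbf u_t$ denote the discounted quantities $x_t/s^t$ and $\mathbf u_t/s^{t+1}$, so that $x_{t+1}=x_t+\mathbf P_t'\mathbf u_t$. Write

$$m_t=\mathbb E(x_t),\qquad \sigma_t^2=\mathrm{Var}(x_t),\qquad \delta_t=m_{t+1}-m_t .$$

The constraints read $\sigma_t^2\le am_t^2$, and the objective is $J(\mathbf u)=s^Tm_T-\omega s^{2T}\sigma_T^2$. We write $\|\cdot\|_p$ for the $L^p$ norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

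The first lemma is the decomposition of [3], written with a remainder so that it covers every policy.

**Lemma 1.** *Let $\mathbf w_t=\mathbf u_t-\mathbf K_t(m_t+\delta_t/B-x_t)$ and $D_t=\mathbb E(\mathbf P_t'\mathbf w_t)^2$. Then*

$$
x_{t+1}-m_{t+1}=A_t(x_t-m_t)+\frac{\delta_t}{B}(Y_t-B)+\mathbf P_t'\mathbf w_t, \tag{2}
$$

$$
\sigma_{t+1}^2=(1-B)\sigma_t^2+\delta_t^2/\lambda+D_t. \tag{3}
$$

*Proof.* Substitution gives (2), and also $\mathbb E(\mathbf P_t'\mathbf w_t)=0$. The first term on the right of (2) is orthogonal to the second because $x_t-m_t$ is centered and independent of $\mathbf P_t$. It is orthogonal to the third by (1). The inner product of $Y_t-B$ with the third term is $(1-B)\mathbb E(\mathbf P_t'\mathbf w_t)=0$. Taking second moments gives (3). $\square$

Every mean path is realized with $\mathbf w_t=\mathbf 0$, and this choice minimizes all the variances. What remains is a coercive problem on a closed subset of $\mathbb R^T$, so the optimal value $V_T$ of $(GMV)$ is attained.

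Let $h$ be the unique root in $(0,1)$ of

$$
(1-h)^2=a\lambda\,[1-(1-B)h^2], \tag{4}
$$

namely

$$
h=\frac{1-B\sqrt{a(1+a)/(1-B)}}{1+aB}.
$$

Set

$$\varepsilon=1-h,\qquad G=1/h,\qquad g=\log G,\qquad \Gamma=1+(G-1)/B .$$

By (4), $a\lambda B\le\varepsilon^2\le a\lambda$, and $\varepsilon^2\sim a\lambda B$ as $a\to0$.

The *reference policy* is $\mathbf u_t=\mathbf K_t(\Gamma x_0G^t-x_t)$. Its wealth is $x_0G^t\xi_t$, where $\xi_0=1$ and

$$
\xi_{t+1}=h\,[\xi_t+Y_t(\Gamma-\xi_t)]=1+hA_t(\xi_t-1)+\frac{\varepsilon}{B}(Y_t-B). \tag{5}
$$

Thus $\mathbb E(\xi_t)=1$ and $\mathrm{Var}(\xi_t)=a\,[1-((1-B)h^2)^t]$. The reference policy therefore satisfies the constraints at every date.

## 3 Growth Rate and Turnpike

Our basic estimate says that a policy can depart from the reference policy only by giving up growth.

**Proposition 1.** *Fix $a_0<1/\lambda$ and let $a\le a_0$. Suppose that $\sigma_t^2\le am_t^2$ for $t=1,\dots,N$. Then $m_1,\dots,m_N>0$ and*

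$$
\sum_{t=1}^N\mathbb E\Big(\frac{x_t}{m_t}-\xi_t\Big)^2\le C\sqrt a\,\Big[Ng-\log\frac{m_N}{x_0}+\log\frac1{hB}\Big], \tag{6}
$$

*where $C$ depends only on $B$ and $a_0$. In particular, $m_N\le x_0G^N/(hB)$.*

*Proof.* Let $t<N$. By (3), $\delta_t^2\le\lambda\sigma_{t+1}^2\le a\lambda m_{t+1}^2$. By induction the means are positive, and $h_t=m_t/m_{t+1}$ satisfies $|1-h_t|\le\sqrt{a_0\lambda}<1$. So $h_t$, like $h$, is bounded away from zero and infinity.

Define

$$\mu=\lambda\sqrt a/\varepsilon,\qquad \rho_t=\frac{\sigma_t}{\sqrt a\,m_t}\in[0,1],\qquad \ell_t=m_t-\mu\sigma_t .$$

We have $\mu\ge\sqrt\lambda$. By (4),

$$
1-\mu\sqrt a=\frac{h[1-(1-B)h]}{1-(1-B)h^2}\ge hB,
$$

so $hBm_t\le\ell_t\le m_t$. Consider the vectors

$$
\mathbf y_t=\Big(\sqrt{1-B}\,\sigma_t,\ \frac{\delta_t}{\sqrt\lambda},\ \sqrt{D_t}\Big),\qquad
\boldsymbol\nu=\Big(h\sqrt{1-B},\ \frac{\varepsilon}{\sqrt{a\lambda}},\ 0\Big).
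$$

By (3) and (4), $|\mathbf y_t|=\sigma_{t+1}$ and $|\boldsymbol\nu|=1$. Moreover,

$$\mu\,\boldsymbol\nu\cdot\mathbf y_t=\mu h(1-B)\sigma_t+\delta_t,\qquad \mu[G-(1-B)h]=(G-1)/\sqrt a .$$

These give the identity

$$
G\ell_t-\ell_{t+1}=(G-1)(1-\rho_t)m_t+\mu\big(|\mathbf y_t|-\boldsymbol\nu\cdot\mathbf y_t\big), \tag{7}
$$

in which both terms on the right are nonnegative.

Let $d_t=\log(G\ell_t/\ell_{t+1})$. Then

$$d_t\ge1-\frac{\ell_{t+1}}{G\ell_t}\ge \frac{h(G\ell_t-\ell_{t+1})}{m_t},$$

and (7) implies

$$
\varepsilon(1-\rho_t)\le d_t,\qquad |\mathbf y_t|-\boldsymbol\nu\cdot\mathbf y_t\le Cd_tm_t .
$$

Since $|\mathbf y_t|\le\sqrt a\,m_{t+1}\le C\varepsilon m_t$, it follows that $|\mathbf y_t|^2-(\boldsymbol\nu\cdot\mathbf y_t)^2\le C\varepsilon d_tm_t^2$. By Lagrange's identity, the left side equals

$$
D_t+\frac{1-B}{\lambda}\big[(h-h_t)m_{t+1}+\varepsilon(1-\rho_t)m_t\big]^2 .
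$$

As $\varepsilon^2(1-\rho_t)^2\le\varepsilon d_t$, we obtain

$$
(h_t-h)^2+D_t/m_{t+1}^2\le C\varepsilon d_t. \tag{8}
$$

Put $X_t=x_t/m_t$. Dividing (2) by $m_{t+1}$ and subtracting (5) yields

$$
X_{t+1}-\xi_{t+1}=hA_t(X_t-\xi_t)+(h_t-h)\Big[A_t(X_t-1)-\frac{Y_t-B}{B}\Big]+\frac{\mathbf P_t'\mathbf w_t}{m_{t+1}} .
$$

The bracket has second moment at most $a+1/\lambda$. Hence, by (1) and (8),

$$
\|X_{t+1}-\xi_{t+1}\|_2\le\sqrt{1-B}\,\|X_t-\xi_t\|_2+C\sqrt{\varepsilon d_t}.
$$

Since $X_0=\xi_0$, Young's convolution inequality gives

$$\sum_{t=1}^N\|X_t-\xi_t\|_2^2\le C\varepsilon\sum_{t<N}d_t .$$

Finally, $\sum_{t<N}d_t=Ng+\log(x_0/\ell_N)$ and $\ell_N\ge hBm_N$. $\square$

Let $\beta=-\log(1-B)$ and $r=\log s$. Without the constraints, the optimal value is $x_0e^{rT}+(e^{\beta T}-1)/(4\omega)$; see [9]. We consider the case $r<\beta$, in which the risky assets determine its growth rate. Define

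$$
R=\frac{\beta(g+r)}{\beta+g},\qquad \tau^*=\frac{\beta-r}{\beta+g}\,T,\qquad \tau=\lfloor\tau^*\rfloor .
$$

These satisfy

$$
rT+g\tau^*=\beta(T-\tau^*)=RT. \tag{9}
$$

For a feasible policy with $J(\mathbf u)>0$, we measure suboptimality by $\Delta(\mathbf u)=\log(V_T/J(\mathbf u))$.

**Proposition 2.** *Suppose that $r<\beta$. There are constants $c,C>0$, depending only on $B,a,s,\omega,x_0$, such that for all large $T$,*

$$
c\,e^{RT}\le V_T\le C\,e^{RT}, \tag{10}
$$

*and every feasible policy with $J(\mathbf u)>0$ satisfies*

$$
\sum_{t=1}^{\tau}\mathbb E\Big(\frac{x_t}{m_t}-\xi_t\Big)^2\le C\,[1+\Delta(\mathbf u)]. \tag{11}
$$

*Proof.* For $N\le T-1$, iterating (3) gives $\sigma_T^2\ge\sum_{t=N}^{T-1}(1-B)^{T-1-t}\delta_t^2/\lambda$. By the Cauchy–Schwarz inequality, $(m_T-m_N)^2\le e^{\beta(T-N)}\sigma_T^2$. Maximizing over $m_T-m_N$, we obtain

$$
J(\mathbf u)\le s^Tm_N+\frac{e^{\beta(T-N)}}{4\omega}. \tag{12}
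$$

With $N=\tau$, Proposition 1 and (9) give the upper bound in (10).

For the lower bound, follow the reference policy until $N=\tau-k$, and take $\delta_t=0$, $\mathbf w_t=\mathbf 0$ afterwards. The mean then stays constant and the variance decreases, so the policy is feasible. By (3) and (9),

$$
J(\mathbf u)\ge x_0s^TG^N\big[1-\omega ax_0\,s^TG^Ne^{-\beta(T-N)}\big]\ge x_0s^TG^N\big[1-\omega ax_0e^{-(\beta+g)k}\big].
$$

A sufficiently large fixed $k$ proves (10).

Now let $\Delta=\Delta(\mathbf u)$, so that $J(\mathbf u)\ge ce^{RT-\Delta}$. Take $N=\tau+\lceil(\Delta+C_0)/\beta\rceil$, with the constant $C_0$ so large that $e^{\beta(T-N)}/(4\omega)\le J(\mathbf u)/2$.

If $N\le T-1$, then (12) and (9) give $\log m_N\ge g\tau^*-\Delta-C$. The bracket in (6) is then at most $C(1+\Delta)$, which proves (11).

If $N\ge T$, then $T\le C(1+\Delta)$. In this case (11) holds because each of its terms is at most $4a$. $\square$

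For an optimal policy, the sum in (11) stays bounded while its number of terms grows linearly in $T$. Neither proposition uses more than two moments of the returns.

**Remark 1.** A disaster level $bs^t$ with $b<x_0$ reduces to the present case by setting $b$ aside in the riskless asset.

## 4 Frequency of Bankruptcy along the Turnpike

In this section and the next, the $\mathbf P_t$ are also identically distributed, and $P(Y_0<0)>0$. The latter condition holds in every arbitrage-free market, because $\mathbb E(Y_0)>0$.

The variable $z_t=1-\xi_t/\Gamma$ satisfies

$$
z_{t+1}=\varepsilon+hA_tz_t. \tag{13}
$$

This recursion is a contraction in $L^2$. Extend the returns to negative times. Then (5) has a stationary ergodic solution $\bar\xi_t$, and $\|\xi_t-\bar\xi_t\|_2$ tends to zero geometrically. The law of $\bar\xi_t$ is that of

$$
\xi=\Gamma(1-z),\qquad z=\varepsilon\sum_{j\ge0}h^j\Pi_j,\qquad \Pi_j=A_1\cdots A_j,\quad\Pi_0=1 .
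$$

It has mean $1$ and variance $a$. Define

$$p(a)=P(\xi<0)=P(z>1),\qquad \bar p(a)=P(\xi\le0).$$

**Proposition 3.** *We have $p(a)>0$, and $\bar p(a)=p(a)$ if $P(Y_0=1)=0$. If $r<\beta$, the following also hold.*

*(i) Consider feasible policies, one for each $T$, with $\Delta=o(T)$. The empirical distribution of $x_t/m_t$, $1\le t\le\tau$, converges weakly in probability to the law of $\xi$. In particular, for every $\eta>0$,*

$$
P\Big(p(a)-\eta\le\frac{\#\{1\le t\le\tau:x_t\le0\}}{\tau}\le\bar p(a)+\eta\Big)\to1 .
$$

*(ii) Uniformly over feasible policies with $J(\mathbf u)>0$,*

$$
P(x_t>0\text{ for all }t\le\tau)\le C\,\frac{\Delta(\mathbf u)}{T}+o(1).
$$

*Proof.* Choose $\eta>0$ with $P(A_0\ge1+\eta)>0$. The stationary solution of (13) has mean $1-1/\Gamma>0$, so it is positive with positive probability. If it is positive and the next $N$ factors are at least $1+\eta$, it reaches at least $\varepsilon\sum_{j<N}[h(1+\eta)]^j$. This exceeds $1$ for large $N$, because $\varepsilon\sum_{j\ge0}h^j=1$. Hence $p(a)>0$.

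The absence of atoms is classical [7], and the argument is short. If $P(Y_0=1)=0$, the affine map $F(x)=h[x+Y_0(\Gamma-x)]$ is almost surely invertible. Suppose that $\xi$ has atoms, and let $S$ be the finite set of those of largest mass. Stationarity forces $F^{-1}(S)=S$ almost surely, so $F$ fixes the average of $S$. Since $Y_0$ is not constant, this average must be $\Gamma$. But $F(\Gamma)=h\Gamma\ne\Gamma$, a contradiction.

By (11),

$$
\frac1\tau\sum_{t=1}^\tau\mathbb E\Big(\frac{x_t}{m_t}-\bar\xi_t\Big)^2\le C\,\frac{1+\Delta}{T}. \tag{14}
$$

For a bounded Lipschitz function $f$, (14) and the ergodic theorem give $\tau^{-1}\sum_{t=1}^\tau f(x_t/m_t)\to\mathbb Ef(\xi)$ in probability. Approximating the indicator of $(-\infty,0]$ from above and from below completes the proof of (i).

Write $x^-=\max(-x,0)$, and let $E$ be the event in (ii). On $E$ we have $(x_t/m_t-\bar\xi_t)^2\ge(\bar\xi_t^-)^2$. By the $L^1$ ergodic theorem, the left side of (14) is therefore at least $P(E)\,\mathbb E(\xi^-)^2-o(1)$, where the error does not depend on the policy. Since $\mathbb E(\xi^-)^2>0$, (ii) follows. $\square$

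Recurrent bankruptcy is thus shared by all policies that attain the rate $R$. Any feasible policy that survives with a fixed positive probability obtains at most an exponentially small fraction of $V_T$.

To evaluate $p(a)$ we use Kesten's conditions.

> **(K)** For some $\alpha>0$, $\mathbb E|A_0|^\alpha=1$ and $\mathbb E(|A_0|^\alpha\log^+|A_0|)<\infty$. The law of $\log|A_0|$ given $A_0\neq0$ is nonarithmetic.

Since $\mathbb E(A_0^2)<1$, we necessarily have $\alpha>2$, and $\|A_0\|_q<1$ for $1\le q<\alpha$. Condition (K) holds for Gaussian returns, and for bounded returns such that $Y_0$ has a density.

**Lemma 2** (Kesten [8]; Goldie [6, Theorem 4.1]). *Under (K), the series $U=\sum_{j\ge0}\Pi_j$ satisfies $P(U>x)\sim C_+x^{-\alpha}$ as $x\to\infty$, with $C_+>0$.*

The constant is positive in both cases of Goldie's theorem. The equation $1+A_0x=x$ has no almost sure constant solution, so the two tail constants have a positive sum. If $A_0\ge0$, the left one is zero. Otherwise the two are equal.

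**Proposition 4.** *Under (K), as $a\to0$,*

$$
p(a)\sim\bar p(a)\sim C_+(\lambda B)^{\alpha/2}\,a^{\alpha/2},\qquad \mathbb E(\xi^-)^2\ge c\,a^{\alpha/2}.
$$

*Proof.* Since $1-h^j\le j\varepsilon$, we have $|z-\varepsilon U|\le\varepsilon^2W$, where $W=\sum_jj|\Pi_j|$. Choose $q\in(\alpha/2,\alpha)$. Minkowski's inequality gives $\|W\|_q<\infty$. Thus, for every $\eta>0$,

$$P(|z-\varepsilon U|>\eta)=O(\varepsilon^{2q})=o(\varepsilon^\alpha).$$

Applying Lemma 2 and letting $\eta\downarrow0$, we see that for each $L>0$ both $P(z>L)$ and $P(z\ge L)$ are asymptotic to $C_+(\varepsilon/L)^\alpha$. Take $L=1$ and use $\varepsilon^2\sim a\lambda B$. For the last claim, note that $\xi^->1$ when $z>2$. $\square$

For fixed $a$ and a small one-period Sharpe ratio, the frequency becomes universal.

**Proposition 5.** *Let $Y_t=B+\sqrt{B(1-B)}\,\zeta_t$, where the $\zeta_t$ have a fixed law with mean zero and variance one. Put $c_a=a+\sqrt{a^2+a}$. As $B\to0$ with $a$ fixed,*

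$$
g/B\to c_a,\qquad p(a)\to P(\mathcal G<2c_a),
$$

*where $\mathcal G$ is a standard gamma variable of shape $3+2c_a$.*

*Proof.* The formula for $h$ gives $\varepsilon/B\to c_a$. Fix $M>0$. Since $\zeta_0$ has finite variance, $\max_{j\le M/B}|Y_j|\to0$ in probability. Expand $\log(1-Y_j)$ to second order. Donsker's theorem and the law of large numbers show that the process $h^{\lfloor t/B\rfloor}\Pi_{\lfloor t/B\rfloor}$, $0\le t\le M$, converges in law to $\exp(-W_t-(c_a+\tfrac32)t)$, where $W$ is now a Brownian motion.

The terms of $z$ with $j>M/B$ have total $L^1$ norm at most $\varepsilon\sum_{j>M/B}(1-B)^{j/2}\le Ce^{-M/2}$. Hence $z$ converges in law to

$$c_a\int_0^\infty\exp\big(-W_t-(c_a+\tfrac32)t\big)\,dt .$$

Dufresne's identity [5] states that, for $\nu>0$, $\int_0^\infty e^{W_t-\nu t}dt$ is distributed as $2$ divided by a standard gamma variable of shape $2\nu$. The limit is therefore $2c_a/\mathcal G$, which has no atoms. $\square$

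The number $c_a$ solves $(1+c)^2=(1+a)(1+2c)$. The same equation determines the extremal power weights for reverse Hölder inequalities [4].

## 5 The Price of Solvency

We now let the horizon be infinite and compare growth rates of discounted expected wealth. Among policies satisfying $\sigma_t^2\le am_t^2$ at all dates, the largest value of $\limsup_t t^{-1}\log m_t$ is $g=g(a)$, by Proposition 1 and the reference policy. Let $g_+(a)$ be the supremum of the same quantity over those policies that also satisfy $x_t>0$ almost surely for all $t$.

**Proposition 6.** *We have $g_+(a)<g(a)$ for every $a\in(0,1/\lambda)$. If (K) holds and $Y_0$ is bounded, then for all sufficiently small $a$,*

$$
c\,a^{(\alpha-1)/2}\le g(a)-g_+(a)\le C\,a^{(\alpha-1)/2},
$$

*where $c$ and $C$ depend only on the law of $Y_0$.*

*Proof.* For a solvent policy, the $t$-th term in (6) is at least $\mathbb E(\xi_t^-)^2$, which tends to $\mathbb E(\xi^-)^2$. Therefore

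$$
g(a)-g_+(a)\ge\frac{\mathbb E(\xi^-)^2}{C\sqrt a}>0 .
$$

Proposition 4 gives the stated lower bound.

For the upper bound we construct a solvent policy. Treat $\varepsilon$ as a small free parameter, and let $h=1-\varepsilon$. By (4), it corresponds to the tolerance

$$
a(\varepsilon)=\frac{\varepsilon^2}{\lambda[1-(1-B)h^2]} .
$$

All constants below are independent of $\varepsilon$.

*Step 1: a solvent feedback.* Choose $L\ge1$ with $|Y_0|,|A_0|\le L$, and put $\theta=1/(8L)$. For a small $\kappa>0$, define on $(-\infty,1)$

$$
v(z)=\begin{cases}z,&|z|\le\theta,\\ \kappa\,\mathrm{sgn}(z)(1-z),&|z|>\theta.\end{cases}
$$

Start with unit wealth, write $x_t=h^{-t}(1-Z_t)$, and invest $\mathbf u_t=h^{-t}v(Z_t)\mathbf K_t$. Then $Z_0=0$ and

$$
Z_{t+1}=\varepsilon+h\,[Z_t-Y_tv(Z_t)] .
$$

If $|Z_t|\le\theta$ and $\varepsilon\le1/8$, then $|Z_{t+1}|\le1/4$. If $|Z_t|>\theta$, the wealth is multiplied by $1\pm\kappa Y_t$, which is positive when $\kappa L<1$. So the policy is solvent.

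*Step 2: the region $|z|>\theta$ is rarely visited.* For $q\in\{\alpha-1,\alpha\}$, choose a function $\Phi_q$ on $(-\infty,1)$ with these properties:

- $\Phi_q(z)=|z|^q$ for $|z|\le1/4$;
- $\Phi_q$ is $C^2$ and $z\Phi_q'(z)>0$ away from zero;
- $\Phi_q(z)=(1-z)^{-1}$ near $1$, and $\Phi_q(z)=(1-z)^2$ near $-\infty$.

Then $\Phi_\alpha\le C\Phi_{\alpha-1}$.

Suppose first that $Z_t=z$ with $|z|>\theta$. Use the coordinate $y=\log(1-z)$, and write $\Psi(y)=\Phi_q(z)$. On $|z|\ge\theta/2$, compactness and the explicit form at both ends give

$$\mathrm{sgn}(z)\Psi'\le-c\Psi,\qquad |\Psi'|+|\Psi''|\le C\Psi .$$

The increment of $y$ is $\log h+\log(1+\kappa\,\mathrm{sgn}(z)Y_t)$. It is uniformly $O(\kappa+\varepsilon)$, and its mean is $\mathrm{sgn}(z)\kappa B+O(\kappa^2+\varepsilon)$. By Taylor's formula,

$$
\mathbb E[\Phi_q(Z_{t+1})\mid Z_t=z]\le\big[1-c\kappa B+C(\kappa^2+\varepsilon)\big]\Phi_q(z).
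$$

Fix $\kappa$ small. For all small $\varepsilon$, the bracket is then at most a constant less than one.

Suppose next that $|z|\le\theta$. Minkowski's inequality gives

$$
\mathbb E[\Phi_q(Z_{t+1})\mid Z_t=z]\le\big(\varepsilon+\|A_0\|_q|z|\big)^q .
$$

For $q=\alpha-1$, this is at most $(1-c)\Phi_{\alpha-1}(z)+C\varepsilon^{\alpha-1}$. Combining the two regions, we get

$$\sup_t\mathbb E\Phi_{\alpha-1}(Z_t)\le C\varepsilon^{\alpha-1}.$$

For $q=\alpha$, the same expression is at most $\Phi_\alpha(z)+C\varepsilon\Phi_{\alpha-1}(z)+C\varepsilon^\alpha$. With $f_t=\mathbb E[\Phi_\alpha(Z_t);\,|Z_t|>\theta]$, we conclude that

$$
\mathbb E\Phi_\alpha(Z_{t+1})\le\mathbb E\Phi_\alpha(Z_t)-cf_t+C\varepsilon^\alpha .
$$

Let $N=\lceil1/\varepsilon\rceil$. Sum over $N$ consecutive dates and use $\mathbb E\Phi_\alpha(Z_t)\le C\varepsilon^{\alpha-1}$. With $f_t=0$ for $t<0$, this gives

$$
\frac1N\sum_{j=0}^{N-1}f_{t-j}\le C\varepsilon^\alpha\qquad\text{for all }t. \tag{15}
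$$

*Step 3: the first two moments.* Let $w_t=v(Z_t)-Z_t$. It vanishes when $|Z_t|\le\theta$, and $\mathbb E|w_t|+\mathbb E(w_t^2)\le Cf_t$. We have $Z_{t+1}=\varepsilon+h(A_tZ_t-Y_tw_t)$ and $\mathbb E(A_tY_t)=0$. Hence

$$
\begin{aligned}
\mathbb E(Z_{t+1})&=\varepsilon+h(1-B)\mathbb E(Z_t)+O(f_t),\\
\mathbb E(Z_{t+1}^2)&=\varepsilon^2+2\varepsilon h(1-B)\mathbb E(Z_t)+h^2(1-B)\mathbb E(Z_t^2)+O(f_t).
\end{aligned}
$$

This triangular system is exponentially stable, uniformly in $\varepsilon$. Without the $O(f_t)$ terms, its fixed point consists of the first two moments of the stationary solution of (13). These are

$$M_1=1-1/\Gamma,\qquad M_2=M_1^2+a(\varepsilon)/\Gamma^2 .$$

The deviation from the fixed point is bounded by a decaying initial term plus the convolution of $(f_t)$ with a geometric sequence. By (15), for all large $t$,

$$
\Big|\frac1N\sum_{j=0}^{N-1}\mathbb E(Z_{t-j}^i)-M_i\Big|\le C\varepsilon^\alpha,\qquad i=1,2. \tag{16}
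$$

*Step 4: from averages to every date.* Form $N$ accounts. Account $j$, for $0\le j<N$, has initial capital $h^{-j}$. It holds the riskless asset until date $j$ and then starts the policy of Step 1. At a date $t\ge N$, its wealth is $h^{-t}(1-Z_t^{(j)})$, where $Z_t^{(j)}$ has the law of $Z_{t-j}$.

The average of the accounts is a solvent wealth process $h^{-t}(1-\bar Z_t)$. By (16) and Jensen's inequality, for all large $t$,

$$|\mathbb E(\bar Z_t)-M_1|\le C\varepsilon^\alpha,\qquad \mathbb E(\bar Z_t^2)\le M_2+C\varepsilon^\alpha .$$

Its ratio of variance to squared mean is thus at most $a(\varepsilon)+C_1\varepsilon^\alpha$ for all large $t$.

Now add a fixed amount of the riskless asset. This lowers the ratio at every date, and a large enough amount enforces the bound at the finitely many remaining dates. Rescale the initial wealth to $x_0$. Neither operation changes the growth rate, so

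$$
g_+\big(a(\varepsilon)+C_1\varepsilon^\alpha\big)\ge-\log(1-\varepsilon).
$$

Given a small $a$, choose $\varepsilon$ and $\varepsilon_a$ with $a(\varepsilon)+C_1\varepsilon^\alpha=a=a(\varepsilon_a)$. Since $\alpha>2$, both are of order $\sqrt a$. Since $a'(\varepsilon)\sim2\varepsilon/(\lambda B)$, we have $\varepsilon_a-\varepsilon\le Ca^{(\alpha-1)/2}$. As $g(a)=-\log(1-\varepsilon_a)$, the upper bound follows. $\square$

**Example 1.** Take the annual market data of the pension fund example in [3], for which $s=1.05$, $B\approx0.2146$ and $a=0.10$. Then

$$
g\approx0.105,\qquad \beta\approx0.242,\qquad R\approx0.107,\qquad \tau^*/T\approx0.556 .
$$

Risk control lowers the growth rate of the optimal value from $24.2\%$ to $10.7\%$ per year. Over roughly the first $56\%$ of a long horizon, the optimal wealth relative to its mean is close to that of the reference policy. That policy pursues a target equal to $\Gamma\approx1.52$ times current expected wealth.

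For the same tolerance, the limit in Proposition 5 is about $0.015$. In a market with frequent trading, a nominal tolerance of $10\%$ therefore means bankruptcy on about $1.5\%$ of the turnpike dates.

**Remark 2.** We use only the market data of that example, and not its multipliers. In the arXiv version of [3], the denominator in Lemma 4 should read $\bar p_{t+1}(1-B_t)-\eta_{t+1}B_t$, and the sign affects the dual function. None of our proofs uses that function.

## 6 Conclusions

In the markets considered here, Tchebycheff's inequality errs in two directions over a long horizon. At a single date it is too cautious: under (K), a small tolerance $a$ produces bankruptcy with frequency of order only $a^{\alpha/2}$. Along the whole path it does not ensure survival, since every policy with the optimal growth rate goes bankrupt with probability tending to one.

With bounded returns, solvency can be restored at a cost in growth rate of order $a^{(\alpha-1)/2}$. This is small compared with the growth rate itself, which is of order $\sqrt a$. We have not identified the leading constant of this cost, and we have not treated time-varying Sharpe ratios or dependent returns.
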